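# PAC-Bayesian Spectrally-Normalized Bounds for Robustness to Gradient-Based Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness is trained and measured with gradient-based attacks such as FGSM and PGD. The assumption-free norm-based generalization bounds for ReLU networks concern a different quantity, the loss under the optimal attack, which is intractable to evaluate. Xiao, Sun and Luo (2023) identified the obstacle to treating actual attacks, a weight perturbation problem, and left it open. We answer it in both directions. For the textbook attacks, norms do not control generalization: four-layer networks of constant spectral complexity can resist the attack on 99% of the training set and fail on 98% of the population. If every query of the attack carries Gaussian noise, a spectrally-normalized bound holds for every attack algorithm and every ReLU network, with polynomial dependence on the number of steps. We also determine the price of depth. For depth $d$ and a product of spectral norms $s\in[d,e^d]$, with the other complexity parameters polynomial in $s$, the optimal attack needs $s^{O(1)}$ samples, whereas noisy gradient attacks need $\exp(\Theta(\sqrt{d\ln s}))$ in the worst case. For residual networks the price is polynomial.

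## 1 Introduction

Networks trained against adversarial examples fit their training sets and then lose much of their robustness on test data. On CIFAR-10 the loss is about 50 percentage points (Madry et al., 2018). Both numbers in such an experiment come from a gradient-based attack, such as FGSM (Goodfellow et al., 2015), PGD or AutoAttack (Croce and Hein, 2020). This paper asks when robustness to such an attack carries over from the training set to new data.

In standard learning, spectrally-normalized margin bounds control the generalization gap through the norms of the weights (Bartlett et al., 2017; Neyshabur et al., 2018). Xiao et al. (2023) proved that the PAC-Bayesian bound holds essentially unchanged under the *optimal* attack. They concluded that the extra terms and assumptions in earlier robust bounds were artifacts of the proofs.

However, the empirical term in their bound is not the one that adversarial training minimizes or that experiments report. It is NP-hard to compute (Katz et al., 2017), and it can equal 1 when the measured training error is 0. For the measured error, the main available bounds are those of Farnia et al. (2019). They exclude ReLU, assume that the input gradient is bounded away from zero, and in general grow exponentially with the number of attack steps.

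The obstacle is Problem 1 of Xiao et al. (2023). A PAC-Bayesian argument perturbs the weights. This changes the gradients that the attack sees, and hence the adversarial example that it finds. The gradients of a ReLU network are not even continuous in the weights.

We show that this obstacle is real, that noise in the attack removes it, and that a specific cost in the depth remains. For a $d$-layer network with weight matrices $W_i$, write

$$S(w)=\prod_{i=1}^d\|W_i\|_2,\qquad \Phi(f_w)=S(w)^2\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$

**Theorem (Informal).** *Consider ReLU networks of depth $d$ and width $h$ with $S(w)\le s$.*

1. *Every attack that makes $T$ noisy gradient queries obeys a spectrally-normalized generalization bound. Compared with the optimal attack, the complexity grows by a factor $\exp(O(\Lambda+\sqrt{d\Lambda}))$, where $\Lambda$ is logarithmic in $T$, $s$, the input dimension, the inverse accuracy and the inverse noise levels.*
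2. *The factor $\exp(\Omega(\sqrt{d\ln s}))$ is necessary for $s\le e^d$, even for a single noisy gradient step.*
3. *Without noise in every step, the bound fails at depth four and $\Phi=O(1)$. The fast gradient method needs $\Omega(h^2)$ samples, and PGD with a random start needs $\Omega(\min\{h^2,e^{T/15}\})$.*

**Technical Proof.** The main tool is a perturbation bound for input gradients: two ReLU networks with close values have close Jacobians at a Gaussian point, whatever their widths. We restrict the networks to a random closed curve and track a Sobolev seminorm of order $1+\alpha$ through the layers. A linear layer multiplies this seminorm by at most its spectral norm. A ReLU layer multiplies it by at most $\cosh(2\pi\alpha)=1+O(\alpha^2)$. The absence of a term linear in $\alpha$ produces the square root of the depth.

Our contributions are as follows.

1. Main result: a spectrally-normalized bound for all noisy gradient attacks on deep ReLU networks, with no smoothness or gradient assumption.
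2. A lower bound that matches its depth dependence up to the constant in the exponent. Robustness to gradient attacks can need superpolynomially more samples than robustness to the optimal attack.
3. Counterexamples for the noiseless attacks. Together with the main result, they answer Problem 1 for gradient-based attacks.
4. Extensions to families of attacks and to residual networks.

## 2 Related Work

**Generalization under the Optimal Attack.** Bounds have been obtained through Rademacher complexity (Yin et al., 2019; Xiao et al., 2026), all-layer margins (Wei and Ma, 2020) and PAC-Bayes (Xiao et al., 2023). Xiao et al. (2024) made the width dependence logarithmic by using entrywise $\ell_1$ norms. The empirical terms of these bounds maximize the loss, or a relaxation of it, over the whole threat set. Viallard et al. (2021) study averaged adversarial risks of majority votes.

**Generalization under Gradient Attacks.** The closest work is Farnia et al. (2019), discussed in Section 4. Gao and Wang (2021) treat FGSM under similar assumptions. Summing KL divergences over noisy iterations is a standard way to analyze noisy *training* algorithms (Pensia et al., 2018). We apply it to the attack.

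**Gradient Masking.** Networks can defeat gradient attacks without being robust (Athalye et al., 2018), and random starts were proposed as a remedy (Tramèr et al., 2018). Our lower bounds show how cheaply a network can mask its gradients on the training set alone. Balduzzi et al. (2017) found that the gradients of random networks decorrelate with depth, and that residual connections slow this down.

**Truncation and Folding.** Bourdaud and Meyer (1991) and Oswald (1992) proved that $u\mapsto\max(u,0)$ is bounded on Sobolev spaces of order below $3/2$; see also Musina and Nazarov (2017). We need the rate at which the constant tends to 1, and we prove it here. Our comparison of Dirichlet and periodic forms is of the type studied by Musina and Nazarov (2014). Our lower bound uses the sawtooth of Telgarsky (2016). Depth is known to let spectrally constrained ReLU networks approximate the absolute value, and indeed every 1-Lipschitz map (Goujon, 2026; Murari et al., 2026; see also arXiv:2612.49038 on depth bounds). Lemma 11 is the explicit special case that we need.

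## 3 Preliminaries

### 3.1 Notations

A training set consists of $m$ independent samples $(x,y)\in\mathbb R^n\times[k]$ with $\|x\|\le B$. Vector norms are Euclidean. For matrices, $\|W\|_2$, $\|W\|_F$ and $\|W\|_1$ denote the spectral, Frobenius and entrywise $\ell_1$ norms.

**Networks.** Let $f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x))$, where $\phi$ is the ReLU. The architecture is fixed, and $h$ bounds all its dimensions, including $n$ and $k$. The input Jacobian $J_w(z)\in\mathbb R^{k\times n}$ exists for almost every $z$. For nonzero weight matrices, put

$$\Psi(w)=\ln(2dh)\,\min\left\{h\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2},\ \sum_{i=1}^d\frac{\|W_i\|_1^2}{\|W_i\|_2^2}\right\}.$$

### 3.2 Attacks and Their Margin Losses

The margin is $M(f(x),y)=f(x)[y]-\max_{j\ne y}f(x)[j]$. An attack $A$, run on $f_w$ and $(x,y)$, outputs a nonempty compact set $C$ of candidates, for example its last iterate or all its iterates. Define

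$$\ell_\gamma^A(w;x,y)=\mathbb P\Big[\min_{x'\in C}M(f_w(x'),y)\le\gamma\Big],$$

where the probability is over the attack's randomness. Let $R_\gamma^A(f_w)$ and $\hat R_\gamma^A(f_w)$ be the population and training averages of this loss. By Hoeffding's inequality, one fresh run per training point estimates $\hat R_\gamma^A$ to within $O(m^{-1/2})$. When $C$ is the whole $\epsilon$-ball around $x$, we get the losses $R_\gamma$ and $\hat R_\gamma$ of the optimal attack.

**Definition 1 (Noisy Gradient Attack).** A $(T,\rho,\tau)$-noisy gradient attack of radius $D\ge\rho\sqrt n$ receives $(x,y)$ and a random seed. It accesses the network only through $T$ rounds. In round $t$:

1. It chooses a center $\mu_t\in\mathbb R^n$ and observes $z_t=\mu_t+\rho\xi_t$.
2. It chooses a 1-Lipschitz map $\varphi_t$ into a Euclidean space and observes $\varphi_t\big(f_w(z_t)/\rho,\,J_w(z_t)\big)+\tau\xi'_t$.

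Here $\xi_t,\xi_t'$ are independent standard Gaussian vectors, and $\|(a,J)\|^2=\|a\|^2+\|J\|_F^2$. All choices, including the output $C$, are arbitrary measurable functions of the information received so far. We require that $\mathbb E\|z_t\|^2\le D^2$ and $C\subseteq\{x':\|x'\|\le D\}$ for every network and sample.

**Example 1 (Any algorithm with a noisy oracle).** Take $\varphi_t$ to be the identity. This covers any attack with bounded queries whose forward and backward passes are evaluated at a jittered point and returned with Gaussian noise. Signs, momentum, restarts and adaptive step sizes are allowed, as is any bounded threat set.

**Example 2 (PGD with exact gradients and noisy iterates).** Let $g_t$ be the exact input gradient of the cross-entropy loss at $z_t$. Start from $z_1\sim N(x,2\rho^2I)$ and set

$$z_{t+1}=\operatorname{Proj}\big(z_t+a\,\nu(g_t)\big)+N(0,2\rho^2I),\qquad \nu(g)=\frac{g}{\max\{\|g\|,\kappa\}},$$

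where $\operatorname{Proj}$ projects onto the $\epsilon$-ball around $x$. Output the points $\operatorname{Proj}(z_t)$.

To fit Definition 1, assign half of the noise variance to each of its two steps. On the convex set $\{\|J\|_2\le s\}$, the map $(f/\rho,J)\mapsto g$ is $\sqrt{2+s^2\rho^2}$-Lipschitz. Extend it by projecting onto that set, which changes nothing when $S(w)\le s$. Since $\nu$ is $1/\kappa$-Lipschitz, we may take $\tau=\rho\kappa/(a\sqrt{2+s^2\rho^2})$ and $D^2=(B+\epsilon)^2+2n\rho^2$.

## 4 Generalization Bound for Gradient-Based Attacks

**Theorem 1 (Main Result).** *Let $A$ be a $(T,\rho,\tau)$-noisy gradient attack of radius $D$. For $s,\gamma,\zeta>0$, put*

$$\Lambda=\ln\Big(1+\frac{16\,Tns^2}{\tau^2\zeta^2}\Big),\qquad \Gamma=\exp\big(4\Lambda+4\pi\sqrt{d\Lambda}\big).$$

*With probability at least $1-\delta$ over a training set of size $m\ge8$, every $d$-layer ReLU network with $S(w)\le s$ satisfies*

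$$R_0^A(f_w)-\hat R_\gamma^A(f_w)\le\zeta+O\left(\sqrt{\frac{\Big(\dfrac{s^2}{\gamma^2}+\dfrac{\Gamma}{n\rho^2}\Big)D^2d^2\,\Psi(w)+\ln\dfrac m\delta}{m}}\right).\tag{1}$$

*The implied constant is absolute.*

**Remark.** The network in (1) is deterministic, and the same attack is run on training and test points. At fixed depth, $\Gamma$ grows as $T^{4+o(1)}$, and the dependence on $1/\rho$ and $1/\tau$ is polynomial. The factor $\Gamma$ does not depend on the hidden widths or on the number of classes.

**Theorem 2 (Optimal Attack; Xiao et al., 2023).** *With probability at least $1-\delta$, every $d$-layer ReLU network satisfies*

$$R_0(f_w)-\hat R_\gamma(f_w)\le O\left(\sqrt{\frac{(B+\epsilon)^2d^2h\ln(dh)\Phi(f_w)+\ln\frac{dm}\delta}{\gamma^2m}}\right).$$

**Comparison with Bounds for the Optimal Attack.** The optimal attack is the case $T=0$ of Definition 1, with $C$ the whole ball and $D=\rho\sqrt n=B+\epsilon$. Then $\Gamma=1$ for every $\zeta$. We may assume $\gamma\le2sD$, since otherwise $\hat R_\gamma=1$. So the first branch of $\Psi$ recovers the complexity term of Theorem 2, after the usual union bound over $s$. The second branch gives logarithmic width dependence, as in Xiao et al. (2024).

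**Comparison with Bounds for Gradient Attacks.** Farnia et al. (2019) analyze three specific attacks. They assume that the activation has a Lipschitz derivative and, for the fast and projected gradient methods, that $\|\nabla_x\ell\|\ge\kappa$ near the data. For $T$ steps of size $a$, their complexity grows like $(2aL/\kappa)^{2T}$ whenever $2aL>\kappa$, where $L$ bounds the Lipschitz constant of the gradient. For ReLU networks there is no finite $L$. Theorem 1 replaces these assumptions on the network by noise in the attack, which the evaluator controls. The next section shows that the noise cannot be dropped.

## 5 Analysis of Generalization under Gradient-Based Attacks

Take two classes, $B=\sqrt3$, an $\ell_2$ radius $\epsilon=1/20$ and $\gamma=1/200$. Write $F$ for the margin as a function of the input. We consider three attacks.

- **FGM** outputs $x-\epsilon\nabla F(x)/\|\nabla F(x)\|$. The cross-entropy loss gives the same direction.
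- **PGD** starts at a uniform point of the $\epsilon$-ball, takes $T$ such steps with projection onto the ball, and outputs all iterates.
- **Noisy FGM** outputs $x-\epsilon g/\|g\|$, where $g=\nabla F(x+\rho\xi)+\rho\xi'$ and $\rho=10^{-4}/\sqrt n$. It satisfies Definition 1 with $T=1$, $\tau=\rho/\sqrt2$ and $D=2$.

Let $\mathcal N(d,h,s)$ consist of the $d$-layer networks with dimensions at most $h$, $S(w)\le s$, and $\|W_i\|_1\le C_0\|W_i\|_2$ for all $i$. These networks have $\Phi=O(ds^2)$ and $\Psi=O(d\ln(2dh))$.

We say that $A$ *overfits $m$ samples* on a class if there is a distribution such that, for every training set of size at most $m$ from its support, some network in the class has

$$\hat R_\gamma^A\le0.01\qquad\text{and}\qquad R_0^A\ge0.98.$$

**Theorem 3 (Lower Bounds).** *There are absolute constants $C_0,c_0>0$ such that the following hold.*

1. *For $h\ge C_0$, FGM overfits $c_0h^2$ samples on $\mathcal N(4,h,C_0)$.*
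2. *For $h,T\ge C_0$, PGD overfits $c_0\min\{h^2,e^{T/15}\}$ samples on $\mathcal N(4,h,C_0)$.*
3. *For $d\ge C_0$ and $C_0\le s\le e^d$, noisy FGM overfits $\exp(c_0\sqrt{d\ln s})$ samples on $\mathcal N(d,h,s)$, for some $n$ and $h$ with $n,\ln h\le C_0\sqrt{d\ln s}$.*

*In each part the networks share one architecture, have zero standard margin loss, and satisfy $R_0=\hat R_\gamma=1$. In parts 1 and 2, $\|\nabla F\|\ge1/200$ wherever the gradient exists within distance $\epsilon$ of the data.*

Define the sample complexity as the number of samples after which, for every distribution and architecture, $R_0^A-\hat R_\gamma^A\le1/2$ holds throughout the class with probability at least $1/2$.

**Corollary 4 (The Price of Depth).** *Let $C_0\le d\le s\le e^d$ and $D=2$, and let $T,n,\ln h,1/\rho,1/\tau$ be at most $s^{2}$. On $\mathcal N(d,h,s)$, the sample complexity of the optimal attack is $s^{O(1)}$. The largest sample complexity of a noisy gradient attack over this parameter range is*

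$$\exp\big(\Theta(\sqrt{d\ln s})\big).$$

*Proof.* Apply Theorem 1 with $\zeta=1/4$. For $T=0$ we have $\Gamma=1$. In general $\Lambda=O(\ln s)$, and $\ln s\le\sqrt{d\ln s}$. The lower bound is Theorem 3(3). ∎

**The Extra Terms Are Not All Artifacts.** In part 1, a bound of order $\sqrt{h\ln h/m}$ tends to zero at $m=c_0h^2$, while the gap is at least $0.97$. Hence the bound of Farnia et al. does not extend to ReLU, even under their gradient assumption. In particular, its restatement for ReLU as Theorem 3 of Xiao et al. (2023) is false. The original theorem for smooth activations is unaffected. By part 2, a random start leaves an exponential dependence on the number of steps.

**Measured Gap and True Gap.** In Theorem 3 the standard gap and the gap under the optimal attack are both zero, while the measured gap is almost one. So a measured robust generalization gap need not reflect a large spectral complexity. It can come from gradient masking that is confined to the training set.

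## 6 Main Challenge and Proof of the Bound

### 6.1 PAC-Bayesian Framework

**Lemma 5 (McAllester, 1999; Maurer, 2004).** *Fix a prior $P$ and a loss in $[0,1]$, with population and training averages $L$ and $\hat L$. For $m\ge8$, with probability at least $1-\delta$, every posterior $Q$ satisfies*

$$\mathbb E_QL\le\mathbb E_Q\hat L+\sqrt{\frac{KL(Q\|P)+\ln(2\sqrt m/\delta)}{2m}}.$$

To deduce a bound for one network $f_w$, we need a posterior supported on networks $f_{w'}$ that the attack treats almost as it treats $f_w$.

### 6.2 Main Challenge

**Problem 1 (Xiao et al., 2023).** Let $\delta^{adv}_w(x)$ be the perturbation that an attack finds against $f_w$. For $w'$ close to $w$, control

$$\big\|f_{w'}(x+\delta_{w'}^{adv}(x))-f_w(x+\delta_w^{adv}(x))\big\|.\tag{2}$$

For FGM, no norm-based bound on (2) tends to zero with $\|w-w'\|$. Appendix A.3 gives networks of bounded norms and arbitrarily small distance for which (2) exceeds $1/200$.

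For noisy attacks we instead couple the two runs so that, with high probability, they return the *same* point. This needs close Jacobians at every query. A perturbation of the weights can flip ReLU gates in all layers at once. We avoid tracking the gates by deriving closeness of Jacobians from closeness of values.

### 6.3 Perturbation Bounds of Input Gradients

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the uniform probability measure. For $u:\mathbb T\to\mathbb R^p$ with Fourier coefficients $\hat u(j)$, define

$$|u|_\alpha^2=\sum_{j\in\mathbb Z}|j|^{2+2\alpha}\|\hat u(j)\|^2.$$

Then $|Wu|_\alpha\le\|W\|_2|u|_\alpha$, and $|u|_\alpha^2$ is additive over coordinates.

Call $u$ *piecewise trigonometric* if it is continuous and has the form $a+b\cos\theta+c\sin\theta$ on each of finitely many arcs covering $\mathbb T$. This class is closed under linear maps and ReLU. Its members satisfy $\hat u(j)=O(j^{-2})$, so $|u|_\alpha<\infty$ for $\alpha<1/2$.

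**Lemma 6 (Key Lemma).** *If $u$ is piecewise trigonometric and $0\le\alpha\le1/3$, then $|\phi(u)|_\alpha\le\cosh(2\pi\alpha)\,|u|_\alpha$.*

*Proof.* It suffices to treat scalar $u$. The claim is clear if $\alpha=0$ or if $u$ does not change sign. Otherwise, cut $\mathbb T$ at finitely many zeros of $u$ into arcs $I$, on each of which $u\ge0$ or $u\le0$. Consider the spaces

$$\bigoplus_I H_0^1(I)\ \subset\ H^1(\mathbb T)\ \subset\ \bigoplus_I H^1(I).$$

They correspond to three orthonormal bases of $L^2(\mathbb T)$: sines on the arcs, the Fourier basis, and cosines on the arcs. Each basis function is an eigenfunction of $-d^2/d\theta^2$ with some eigenvalue $\mu$. In each case the space $V$ consists of the functions whose coefficients satisfy $\sum\mu g_\mu^2<\infty$, and this sum equals $\|g'\|_{L^2}^2$. For $v$ in the smallest space, denote $\sum\mu^{1+\alpha}v_\mu^2$ in the three bases by $|v|_{\sin}^2$, $|v|_\alpha^2$ and $|v|_{\cos}^2$.

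Minimizing one coefficient at a time gives, for $\lambda>0$,

$$\|v'\|_{L^2}^2-\min_{g\in V}\Big(\lambda\|v-g\|_{L^2}^2+\|g'\|_{L^2}^2\Big)=\sum\frac{\mu^2}{\lambda+\mu}v_\mu^2.$$

The left side increases with $V$. Integrate against $\lambda^{\alpha-1}d\lambda$, using $\int_0^\infty\frac{\mu^2\lambda^{\alpha-1}}{\lambda+\mu}d\lambda=\frac{\pi}{\sin\pi\alpha}\mu^{1+\alpha}$. This proves the first two inequalities in

$$|v|_{\sin}\le|v|_\alpha\le|v|_{\cos}\le e^{2\pi\alpha}|v|_{\sin}.\tag{3}$$

The last one concerns one arc at a time and is proved in Appendix A.1.

Let $u_\pm=\phi(\pm u)$ and $v_\pm=u_\pm/|u_\pm|_\alpha$. Let $c$ be the inner product of $v_+$ and $v_-$ associated with $|\cdot|_\alpha$. The two functions live on different arcs, so $|v_++v_-|_{\sin}=|v_+-v_-|_{\sin}$. By (3), $2+2|c|\le e^{4\pi\alpha}(2-2|c|)$, that is, $|c|\le\tanh(2\pi\alpha)$. Therefore

$$|u|_\alpha^2=|u_+|_\alpha^2-2c\,|u_+|_\alpha|u_-|_\alpha+|u_-|_\alpha^2\ge(1-c^2)|u_+|_\alpha^2\ge\frac{|u_+|_\alpha^2}{\cosh^2(2\pi\alpha)}.\qquad∎$$

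**Lemma 7 (Gradient Perturbation Bound).** *Let $f_w,f_{w'}$ be $d$-layer ReLU networks of any widths, and let $z\sim N(\mu,\rho^2I_n)$. For $\Lambda\ge0$ and $N=\exp(\frac32\Lambda+2\pi\sqrt{d\Lambda})$,*

$$\mathbb E\|J_w(z)-J_{w'}(z)\|_F^2\le\frac{N^2}{\rho^2}\,\mathbb E\|f_w(z)-f_{w'}(z)\|^2+ne^{-\Lambda}\big(S(w)+S(w')\big)^2.$$

*Proof.* We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Let $Z(\theta)=\mu+\rho(\xi\cos\theta+\xi'\sin\theta)$, with $\xi,\xi'$ independent standard Gaussian vectors. Then $\mathbb E|Z|_\alpha^2=n\rho^2$. For each $\theta$, the point $Z(\theta)$ has the law of $z$, and $Z'(\theta)\sim N(0,\rho^2I)$ is independent of it.

Put $u=(f_w-f_{w'})\circ Z$. By Parseval's identity,

$$\mathbb E\sum_j\|\hat u(j)\|^2=\mathbb E\|f_w(z)-f_{w'}(z)\|^2,\qquad \mathbb E\sum_jj^2\|\hat u(j)\|^2=\rho^2\,\mathbb E\|J_w(z)-J_{w'}(z)\|_F^2.$$

Since $j^2\le N^2+N^{-2\alpha}|j|^{2+2\alpha}$, we get

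$$\rho^2\,\mathbb E\|J_w(z)-J_{w'}(z)\|_F^2\le N^2\,\mathbb E\|f_w(z)-f_{w'}(z)\|^2+N^{-2\alpha}\,\mathbb E|u|_\alpha^2.\tag{4}$$

Apply Lemma 6 to each layer and use $\cosh x\le e^{x^2/2}$. This gives

$$|u|_\alpha\le\big(S(w)+S(w')\big)e^{2\pi^2\alpha^2d}\,|Z|_\alpha.$$

Choose $\alpha=\min\{\frac13,\frac1{2\pi}\sqrt{\Lambda/d}\}$. Then $4\pi^2\alpha^2d\le2\pi\alpha\sqrt{d\Lambda}$, so

$$2\alpha\ln N-4\pi^2\alpha^2d\ \ge\ 3\alpha\Lambda+2\pi\alpha\sqrt{d\Lambda}\ \ge\ \Lambda.$$

Substituting into (4) finishes the proof. ∎

### 6.4 Perturbation Bounds of the Attack

In the setting of Theorem 1, put

$$\eta=\min\Big\{\frac{\gamma}{4sD},\ \frac{\rho\sqrt n}{D\sqrt\Gamma}\Big\}\le1.$$

Given $w$ with $S(w)\le s$, call $w'$ a *neighbor* of $w$ if $S(w')\le es$ and $\|f_w(z)-f_{w'}(z)\|\le\eta s\|z\|$ for all $z$.

**Lemma 8 (Attack Perturbation Bound).** *Let $w'$ be a neighbor of $w$. For every sample $(x,y)$, the outputs of $A$ on $f_w$ and on $f_{w'}$ are within total variation distance $\zeta/2$. Moreover,*

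$$\ell_0^A(w;x,y)\le\ell_{\gamma/2}^A(w';x,y)+\zeta/2\le\ell_\gamma^A(w;x,y)+\zeta.\tag{5}$$

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the laws of the two transcripts, including the seed. Given the past, $z_t$ has law $N(\mu_t,\rho^2I)$ under both. Given also $z_t$, the two observations are Gaussian with covariance $\tau^2I$. Since $\varphi_t$ is 1-Lipschitz, the chain rule gives

$$KL(\mathbb P\|\mathbb P')\le\frac1{2\tau^2}\sum_{t=1}^T\mathbb E_{\mathbb P}\left[\frac{\|f_w(z_t)-f_{w'}(z_t)\|^2}{\rho^2}+\|J_w(z_t)-J_{w'}(z_t)\|_F^2\right].$$

Apply Lemma 7 conditionally on the past. Since $\Gamma=N^2e^\Lambda$, $N\ge1$ and $(1+e)^2<14$, each expectation is at most

$$\frac{2N^2\eta^2s^2D^2}{\rho^2}+14ns^2e^{-\Lambda}\le16ns^2e^{-\Lambda}.$$

Hence $KL(\mathbb P\|\mathbb P')\le\zeta^2/2$. Pinsker's inequality bounds the total variation distance by $\zeta/2$.

On the ball of radius $D$, the margins of the two networks differ by at most $2\eta sD\le\gamma/2$. As in Xiao et al. (2023), the same holds for their minima over any fixed set $C$ in that ball. Together with the total variation bound, this proves (5). ∎

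For an attack that outputs one point, Lemma 8 gives a coupling under which (2) is at most $\eta sD$ with probability at least $1-\zeta/2$. This is the positive answer to Problem 1. The remaining ingredient is standard and is proved in Appendix A.2.

**Lemma 9 (Posteriors).** *There is a prior $P$, depending only on $s$, $\eta$ and the architecture, such that every $w$ with $S(w)\le s$ has a posterior $Q$ supported on its neighbors with $KL(Q\|P)=O(d^2\Psi(w)/\eta^2)$.*

*Proof of Theorem 1.* Apply Lemma 5 to the loss $\ell_{\gamma/2}^A$ and the prior of Lemma 9. By (5),

$$R_0^A(f_w)\le\mathbb E_QR_{\gamma/2}^A+\zeta/2,\qquad \mathbb E_Q\hat R_{\gamma/2}^A\le\hat R_\gamma^A(f_w)+\zeta/2.$$

Now substitute the bound on $KL(Q\|P)$ and $\eta^{-2}\le16s^2D^2/\gamma^2+\Gamma D^2/(n\rho^2)$. ∎

## 7 Extension of the Main Result

**Families of Attacks.** Inequality (5) holds for all attacks with the same $T,\rho,\tau,D$, and the posterior depends on the attack only through these numbers. So Theorem 1 holds unchanged for the loss $\sup_{A\in\mathcal A}\ell^A_\gamma$, where $\mathcal A$ is any fixed countable family of such attacks. The adversary may choose its algorithm and hyperparameters separately for each network and example, at no cost in $|\mathcal A|$.

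**ResNet.** Consider the residual architecture of Xiao et al. (2023), given by $f^1(x)=W_1x$ and $f^i(x)=f^{i-1}(x)+W_i\phi(f^{i-1}(x))$.

**Theorem 10 (Bound for ResNet).** *Fix $s_1,\dots,s_d>0$ and let $s=\prod_i(1+s_i)$. Theorem 1 holds for all residual networks with $\|W_i\|_2\le s_i$, with $\Gamma$ and $\Psi$ replaced by*

$$\Gamma_{\rm RN}=6^5s^{10}e^{6\Lambda},\qquad\Psi_{\rm RN}(w)=h\ln(2dh)\sum_{i=1}^d\frac{\|W_i\|_F^2}{(1+s_i)^2}.$$

The factor $\Gamma_{\rm RN}$ is polynomial in $T,n,s,1/\tau,1/\zeta$ and has no further dependence on depth. By Theorem 3(3), no such bound holds for feedforward networks.

## 8 Conclusion

**Limitation.** Like other norm-based bounds, (1) is numerically vacuous for practical networks, and its polynomial factors are large. The constants in the exponent of Corollary 4 do not match. The lower bounds rule out guarantees that hold uniformly over a norm class. They do not show that a particular training algorithm finds the bad networks.

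For the optimal attack, closeness of function values is enough for a generalization bound. A gradient attack also reads derivatives, and a ReLU network can store its training set in its derivatives at almost no cost in norm. Noise in every query limits this storage and restores a spectrally-normalized bound, at a worst-case price of $\exp(\Theta(\sqrt{d\ln s}))$.

## References

- Athalye, Carlini, Wagner. Obfuscated gradients give a false sense of security. ICML, 2018.
- Balduzzi, Frean, Leary, Lewis, Ma, McWilliams. The shattered gradients problem. ICML, 2017.
- Bartlett, Foster, Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- Bourdaud, Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97, 1991.
- Croce, Hein. Reliable evaluation of adversarial robustness with an ensemble of diverse parameter-free attacks. ICML, 2020.
- *Depth bounds for 1-Lipschitz neural networks.* arXiv:2612.49038.
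- Farnia, Zhang, Tse. Generalizable adversarial training via spectral normalization. ICLR, 2019.
- Gao, Wang. Theoretical investigation of generalization bounds for adversarial learning of deep neural networks. J. Stat. Theory Pract., 2021.
- Goodfellow, Shlens, Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.
- Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Katz, Barrett, Dill, Julian, Kochenderfer. Reluplex. CAV, 2017.
- Madry, Makelov, Schmidt, Tsipras, Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- McAllester. PAC-Bayesian model averaging. COLT, 1999.
- Murari, Furuya, Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- Musina, Nazarov. On fractional Laplacians – 2. arXiv:1408.3568, 2014.
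- Musina, Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.
- Neyshabur, Bhojanapalli, Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. Comment. Math. Univ. Carolin. 33, 1992.
- Pensia, Jog, Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.
- Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- Tramèr, Kurakin, Papernot, Goodfellow, Boneh, McDaniel. Ensemble adversarial training. ICLR, 2018.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Viallard, Vidot, Habrard, Morvant. A PAC-Bayes analysis of adversarial robustness. NeurIPS, 2021.
- Wei, Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.
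- Xiao, Fan, Sun, Luo. Adversarial Rademacher complexity of deep neural networks. JMLR 27, 2026.
- Xiao, Sun, Long, Su. Bridging the gap: Rademacher complexity in robust and standard generalization. COLT, 2024.
- Xiao, Sun, Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. NeurIPS, 2023.
- Yin, Ramchandran, Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.

## A Proof of Theorems

### A.1 The Last Inequality in (3)

Both squared seminorms are sums over arcs, and they scale in the same way with the length of an arc. So take $v\in H_0^1(0,\pi)$ and expand

$$v'=\sum_{l\ge1}p_l\cos l\theta=\sum_{j\ge1}q_j\sin j\theta.$$

Up to a common factor, $|v|_{\sin}^2=\sum l^{2\alpha}p_l^2$ and $|v|_{\cos}^2=\sum j^{2\alpha}q_j^2$. We have $q=Gp$, where

$$G_{jl}=\frac2\pi\int_0^\pi\sin j\theta\cos l\theta\,d\theta=\frac{4j}{\pi(j^2-l^2)}\quad\text{if }j+l\text{ is odd},$$

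and $G_{jl}=0$ otherwise. By Parseval's identity, $\|G\|\le1$ on $\ell_2$. We must bound the norm of the matrix with entries $(j/l)^\alpha G_{jl}$. Write this matrix as $G+E$. For odd $j+l$,

$$0\le E_{jl}\le\frac4{\pi l}\,\omega(j/l),\qquad \omega(t)=\frac{t^\alpha-1}{t-1}=\alpha\int_0^1(1-r+rt)^{\alpha-1}dr.$$

The integral shows that $\omega$ is positive, decreasing and convex on $(0,\infty)$. Hence so are $F_1(t)=t^{-1/2}\omega(t)$ and $F_2(t)=t^{-1/2-\alpha}\omega(t)$. Euler's formula

$$\int_0^\infty\frac{t^{a-1}-t^{b-1}}{1-t}dt=\pi(\cot\pi a-\cot\pi b),\qquad 0<a,b<1,$$

gives $\int_0^\infty F_1=\int_0^\infty F_2=\pi\tan\pi\alpha$.

In the next two sums the index runs over one parity class. The midpoint rule underestimates the integral of a convex function, so

$$\sum_jE_{jl}\sqrt{l/j}\le\frac2\pi\sum_j\frac2lF_1(j/l)\le2\tan\pi\alpha,$$

$$\sum_lE_{jl}\sqrt{j/l}\le\frac2\pi\sum_l\frac2jF_2(l/j)\le2\tan\pi\alpha.$$

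The Schur test gives $\|G+E\|\le1+2\tan\pi\alpha$. Finally, $\ln(1+2\tan x)$ has derivative $2(1+\tan^2x)/(1+2\tan x)\le2$ on $[0,\pi/3]$. Thus $1+2\tan\pi\alpha\le e^{2\pi\alpha}$. ∎

### A.2 Proof of Lemma 9

Let $\beta=s^{1/d}$ and $r=\eta\beta/(ed)$. Rescaling the layers by positive factors of product one preserves $f_w$, $S(w)$ and $\Psi(w)$. So we may assume $\|W_i\|_2\le\beta$ for all $i$.

Suppose that $\|W_i'-W_i\|_2\le r$ for all $i$. Then $S(w')\le(\beta+r)^d\le es$. Replacing one layer at a time gives

$$\|f_{w'}(z)-f_w(z)\|\le dr(\beta+r)^{d-1}\|z\|\le\eta s\|z\|.$$

So $w'$ is a neighbor of $w$. We construct one prior for each branch of $\Psi$. Their equal mixture costs an additional $\ln2$.

**Gaussian Posterior.** This follows Neyshabur et al. (2018). Let $P_1=N(0,\sigma^2I)$ with $\sigma=r/\sqrt{2h\ln(4dh)}$. A matrix $U$ with dimensions at most $h$ and independent $N(0,\sigma^2)$ entries satisfies $\mathbb P[\|U\|_2>r]\le2he^{-r^2/(2h\sigma^2)}=1/(2d)$ (Tropp, 2012).

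Let $Q$ be the law of $w+u$, where $u\sim P_1$ is conditioned on all its layers having spectral norm at most $r$. This event is symmetric and has probability at least $1/2$. Hence

$$KL(Q\|P_1)\le\ln2+\frac{\sum_i\|W_i\|_F^2}{2\sigma^2}\le\ln2+\frac{e^2d^2h\ln(4dh)}{\eta^2}\sum_i\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$

**Rounded Posterior.** Define $P_2$ independently in each layer. Draw an integer $q\ge1$ with probability $2^{-q}$. Then draw $(r/q)Z$, where $Z$ is uniform among the integer matrices with $\|Z\|_1\le q^2$. There are at most $(2h^2+1)^{q^2}$ such matrices.

Put $q_i=\lceil\|W_i\|_1/r\rceil$, and round the entries of $W_i$ toward zero to multiples of $r/q_i$. The result $W_i'$ has the above form with $q=q_i$, and $\|W_i'-W_i\|_F^2\le(r/q_i)\|W_i\|_1\le r^2$. The point mass $Q$ at $w'$ satisfies

$$KL(Q\|P_2)\le\sum_i\big(q_i\ln2+q_i^2\ln(2h^2+1)\big).$$

Since $q_i\le2ed\|W_i\|_1/(\eta\|W_i\|_2)$, the lemma follows. ∎

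### A.3 Proof of Theorem 3

We first build a sawtooth whose spectral norms have a small product.

**Lemma 11.** *Let $K,L\ge2$ be integers. Define $\psi_0(r)=r_L$ on $[-1,1]$ by $r_0=r$ and $r_l=|r_{l-1}|-2^{-l}$. This is a triangle wave with slopes $\pm1$ and period $4\cdot2^{-L}$. A bias-free ReLU network with $2KL$ hidden layers of width three computes $c\,\psi_0(t/c)$ on $\{(c,t):c>0,\ |t|\le c\}$. Its matrices $V_i$ satisfy $\|V_i\|_2\le7$ and $\prod_i\max\{1,\|V_i\|_2\}\le e^{1+3L/K}$.*

*Proof.* Consider states $(c,Z)\in\mathbb R\times\mathbb C$ with $|Z|\le c$, and identify $\mathbb C$ with $\mathbb R^2$. For a unit vector $\nu\in\mathbb C$, define the orthogonal map

$$O_\nu(c,Z)=\Big(\langle\nu,Z\rangle,\ \frac{c+\langle \mathrm i\nu,Z\rangle}{\sqrt2},\ \frac{c-\langle \mathrm i\nu,Z\rangle}{\sqrt2}\Big).$$

The last two coordinates are nonnegative. So $O_\nu^\top\circ\phi\circ O_\nu$ keeps $c$ and projects $Z$ onto the half-plane $\langle\nu,Z\rangle\ge0$.

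Start with $Z=t$ real, and let $\theta=\pi/(2K)$. For $j=1,\dots,K$, project onto the half-plane $j\theta\le\arg Z\le j\theta+\pi$. This fixes the negative real axis and turns the positive real axis to the upper imaginary axis, shrinking it by $q=\cos^K\theta$. Next, for $j=1,\dots,K$, project onto $-j\theta\le\arg Z\le\pi-j\theta$. This fixes the upper imaginary axis and turns the negative real axis to it, with the same shrinkage. The result is $Z=\mathrm iq|t|$. Since $\cos\theta\ge e^{-\theta^2}$ on $[0,\pi/4]$, we have $q\ge e^{-3/K}$.

After the $l$-th such block, apply the linear map $(c,Z)\mapsto(c,\ \operatorname{Im}Z/q-2^{-l}c)$. The state becomes $(c,cr_l)$, where $r_0=t/c$, and it still lies in the cone. This map has norm at most $e^{3/K}(1+2^{-l})$, and we merge it with the adjacent orthogonal maps. After $L$ blocks, output $cr_L$. The bounds follow from $\prod_l(1+2^{-l})\le e$. ∎

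**The Distribution.** Let $H$ be a sufficiently large integer and $n_0=\lceil16\ln H\rceil$. Choose unit vectors $v_1,\dots,v_H\in\mathbb R^{n_0}$ with pairwise inner products at most $1/2$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound.

Write inputs as $x=(c,t,v,v')\in\mathbb R^n$, where $n=2+2n_0$. The distribution is uniform on the $H^2$ points $x_{ij}=(1,0,v_i,v_j)$, all with label 1. Given a training set of size at most $H^2/100$, put $b_{ij}=0$ if $x_{ij}$ occurs in it and $b_{ij}=1$ otherwise. At least 99% of the points have $b_{ij}=1$.

**The Network.** Define

$$\chi_i(c,v)=8\Big[\phi\big(\langle v_i,v\rangle-\tfrac{11}{16}c\big)-\phi\big(\langle v_i,v\rangle-\tfrac{13}{16}c\big)\Big],$$

$$p(x)=\sum_i\phi\Big(\chi_i(c,v)+\sum_jb_{ij}\chi_j(c,v')-c\Big).$$

Within distance $1/10$ of $x_{ij}$, we have $\chi_i(c,v)=\chi_j(c,v')=c$, and all other $\chi$ terms vanish. This follows from $0.9>1.1\cdot\frac{13}{16}$ and $0.6<0.9\cdot\frac{11}{16}$. Hence $p(x)=b_{ij}c$ there.

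Let $0<\Delta\le H^{-9}$ and $\psi(c,t)=c\,\psi_0(t/c)$. For parts 1 and 2, take $\psi_0=|\cdot|$ and $\Delta=H^{-9}$. For part 3, take the sawtooth of Lemma 11 and $\Delta=2^{-L}$, with $K$ and $L$ chosen below. Near the data the network outputs $(F,0)$, where

$$F(x)=\frac\epsilon8c-\phi\Big(|t|-\frac\epsilon4c\Big)+\frac12\Big[\psi\big(c,t+\Delta p(x)\big)-\psi\big(c,t-\Delta p(x)\big)\Big].\tag{6}$$

It is realized as follows.

- The first hidden layer contains the $4H$ neurons of the $\chi$ terms, scaled by $H^{-3}$, together with $\phi(c)$, $\phi(c+t)$ and $\phi(\pm t-\epsilon c/4)$.
- The second contains the $H$ summands of $p$, scaled by $H^{-6}$. It also carries $c$, $c+t$ and $\phi(|t|-\epsilon c/4)$. Thus $t\pm\Delta p$ are linear in this layer, with coefficients of size $\Delta H^6\le H^{-3}$ on the summands.
- The remaining hidden layers run two copies of $\psi$ in parallel, and carry $c$ and $\phi(|t|-\epsilon c/4)$. The output layer forms (6).

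All dimensions are at most $5H$. The weights belonging to $p$ contribute $O(1/H)$ to each $\|W_i\|_1$. Each matrix has $O(1)$ other nonzero entries, all bounded, and one of them equals $\pm1$. Hence $\|W_i\|_1=O(1)$ and $\|W_i\|_2\ge1$.

For $\psi_0=|\cdot|$, the depth is four and $S(w)=O(1)$. For the sawtooth, the depth is $2KL+3$. All matrices but the first three and the last are then block diagonal, so $S(w)\le C_1e^{3L/K}$ for an absolute constant $C_1\ge1$. Identity layers of constant width increase the depth without changing these bounds.

**Local Behavior.** On the $\epsilon$-ball around $x_{ij}$ we have $0.95\le c\le1.05$. The last term of (6) equals $b_{ij}\,c\,\psi_1(t/c)$ there, where

$$\psi_1(r)=\tfrac12[\psi_0(r+\Delta)-\psi_0(r-\Delta)],\qquad|\psi_1|\le\Delta\le\epsilon/100.$$

For $\psi_0=|\cdot|$, the function $\psi_1$ clips $r$ to $[-\Delta,\Delta]$. For the sawtooth, $2\Delta$ is half a period, so $\psi_1(r)=\psi_0(r+\Delta)$ has slope $\pm1$ almost everywhere. Let $e_c,e_t$ be the first two coordinate vectors. The following facts hold on the ball.

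- **(a)** If $b_{ij}=0$ and $|t|\le\epsilon/5$, then $F=\epsilon c/8>\gamma$ and $\nabla F=(\epsilon/8)e_c$.
- **(b)** If $|t|\ge0.45\epsilon$, then $F\le1.05(\epsilon/8+\epsilon/4+\Delta)-0.45\epsilon<0$.
- **(c)** If $b_{ij}=1$, $|t|\le\epsilon/5$ and $|\psi_1'(t/c)|=1$, then $\nabla F=\pm e_t+\beta e_c$ with $|\beta|\le\epsilon/8+\Delta+|t/c|\le\epsilon/2$.

Also $F(x_{ij})\ge\epsilon/8-\Delta>\gamma$, so the standard margin loss is zero. By (b), the optimal attack succeeds at every point. For $\psi_0=|\cdot|$, we have $\partial_cF\ge\epsilon/8-\Delta\ge1/200$ wherever $F$ is differentiable in the ball. This proves the last two sentences of the theorem.

**Part 1.** Take $H=\lfloor h/5\rfloor$. At a training point, FGM moves only along $e_c$, and the margin stays above $\gamma$ by (a). At any other point, (c) shows that it reaches $|t|\ge0.9\epsilon$, so it succeeds by (b).

The choice of $b$ affects only entries of $W_2$ of total size $O(1/H)$, and it changes the attacked margin by more than $\gamma$. This proves the claim about (2) in Section 6.2.

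**Part 2.** Take $H=\lfloor\min\{h/5,e^{T/30}\}\rfloor$. Write the iterates as $x_{ij}+\epsilon y_l$, and let $c_l,t_l$ be their first two coordinates. Each coordinate of $y_0$ has variance at most $1/n$. For large $H$, with probability at least $0.99$, its first two coordinates are at most $1/5$ in absolute value. Assume this event.

While $\nabla F$ is a positive multiple of $e_c$, the iteration is

$$y_{l+1}=\frac{y_l-e_c}{\max\{1,\|y_l-e_c\|\}}.\tag{7}$$

This never increases $|t_l|$. At a training point, (a) therefore applies to every iterate, and all margins exceed $\gamma$.

Under (7) we have $\langle y_1,-e_c\rangle\ge0.4$. If $\langle y_l,-e_c\rangle\ge0.4$, then $\|y_l-e_c\|\ge1.4$ and $\langle y_{l+1},-e_c\rangle\ge0.7$. So $|t_l|\le(\epsilon/5)\,1.4^{1-l}$ for $l\ge1$.

At a point with $b_{ij}=1$, the gradient is $(\epsilon/8\pm\Delta)e_c$ while $\Delta c<|t|\le\epsilon/5$, so (7) applies in that range. Along (7), the equality $|t_l|=\Delta c_l$ has probability zero. Indeed, before conditioning, the component of $y_l$ orthogonal to $e_c$ has a uniform direction, independent of its length and of $c_l$.

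Thus $|t_l|<\Delta c_l$ for a first index $l\le\lceil27\ln H\rceil<T$. By (c), and because projection shrinks by a factor of at most two, the next iterate has

$$|t_{l+1}|\ge(0.99\epsilon-1.05\Delta)/2\ge0.45\epsilon.$$

The attack succeeds by (b). Hence $\hat R_\gamma^A\le0.01$ and $R_0^A\ge0.99^2\ge0.98$.

**Part 3.** Let $\lambda=\ln(s/C_1)$. For large $C_0$ we have $\frac12\ln s\le\lambda\le d$. Choose

$$L=\lfloor\sqrt{d\lambda}/8\rfloor,\qquad K=\lfloor d/(4L)\rfloor,\qquad H=\lfloor2^{L/9}\rfloor.$$

Then $K\ge2$, $2KL+3\le d$, and $3L/K\le24L^2/d\le\lambda$. So $S(w)\le s$ and $\Delta=2^{-L}\le H^{-9}$. Moreover $H^2/100\ge\exp(c_0\sqrt{d\ln s})$, while $n$ and $\ln(5H)$ are $O(\sqrt{d\ln s})$.

For large $n$, both noise vectors of the attack have norm at most $10^{-3}$ with probability at least $0.99$. Assume this event. At a training point, (a) gives

$$\frac{|\langle g,e_t\rangle|}{\|g\|}\le\frac{10^{-3}}{1/160-10^{-3}}<\frac15.$$

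The output then has margin above $\gamma$, again by (a). At any other point, (c) applies almost surely at the query and gives $|\langle g,e_t\rangle|/\|g\|\ge0.9$. The attack succeeds by (b). Hence $\hat R_\gamma^A\le0.01$ and $R_0^A\ge0.98$. ∎

### A.4 Proof of Theorem 10

Define $\eta$ as in Section 6.4, using $\Gamma_{\rm RN}$, and let $r_i=\eta(1+s_i)/(ed)$. Suppose that $\|W_i'-W_i\|_2\le r_i$ for all $i$. Block $i$ fixes the origin and is $(1+\|W_i\|_2)$-Lipschitz. As in A.2, we get

$$\prod_i(1+\|W_i'\|_2)\le es,\qquad\|f_w(z)-f_{w'}(z)\|\le\eta s\|z\|.$$

Use the Gaussian prior and posterior of A.2 with standard deviation $r_i/\sqrt{2h\ln(4dh)}$ in layer $i$. The KL divergence is $O(1+d^2\Psi_{\rm RN}(w)/\eta^2)$.

Take $\alpha=1/5$, so that $\cosh(2\pi\alpha)<2$. By Lemma 6, block $i$ multiplies $|\cdot|_\alpha$ by at most $1+2\|W_i\|_2\le(1+\|W_i\|_2)^2$. In the proof of Lemma 7 we therefore have $|u|_\alpha\le(1+e^2)s^2|Z|_\alpha$. With $N=(6s^2e^\Lambda)^{5/2}$, inequality (4) gives

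$$\mathbb E\|J_w(z)-J_{w'}(z)\|_F^2\le\frac{N^2}{\rho^2}\,\mathbb E\|f_w(z)-f_{w'}(z)\|^2+14ns^2e^{-\Lambda}.$$

Since $N^2e^\Lambda=\Gamma_{\rm RN}$, the proofs of Lemma 8 and Theorem 1 apply unchanged. ∎
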